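\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\EM{{\mathcal E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Sharp Limits of Batch Size Enlargement for SGD-based Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Enlarging the batch size of stochastic gradient descent~(SGD) is commonly treated as equivalent to decreasing its learning rate. The support for this rule comes from worst-case bounds, from least squares, and from diffusion approximations with problem-dependent constants. In this paper, we determine when the two strategies have the same loss on \emph{every} smooth convex problem. Let $L$ be the smoothness constant, $\eta$ the learning rate of the large batch run, and $\tau$ the sum of the learning rates times $L$. We prove that the average losses agree up to a relative error $O(\sqrt{\eta L\tau})$, in any dimension and with no assumption on the gradient noise. We then show that drawing the batch sizes from a geometric distribution reduces the error to $O(\eta L\sqrt{\tau})$ at no extra cost. Both bounds are attained, up to constants, whenever they are large. Hence the rule can fail by an unbounded factor far below the stability limit, and the number of updates needed to guarantee it is of order $\tau^2$ with fixed batch sizes and $\tau^{3/2}$ with geometric ones. On strongly convex problems, the condition number $\kappa$ replaces $\tau$ in the upper bounds. There, with a learning rate of order $1/L$, the worst-case price of enlarging the batch size is a factor $\Theta(\sqrt\kappa)$.
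\end{abstract}

\section{Introduction}
We consider empirical risk minimization~(ERM),
\begin{align}\label{eq:erm}
\min_{w\in\R^d}F(w)=\E_\xi f(w;\xi),
\end{align}
where $\xi$ is uniform on a finite training set and $f(w;\xi)$ is the loss on instance $\xi$. To solve~(\ref{eq:erm}) accurately, SGD must reduce its noise as training proceeds. There are two standard strategies:
\begin{itemize}
\item[(a)] keep the batch size and divide the learning rate by a growing factor $b$;
\item[(b)] keep the learning rate $\eta$ and multiply the batch size by $b$.
\end{itemize}
For the same number of gradient computations, (b) makes $b$ times fewer parameter updates. The belief that nothing is lost in exchange is the \emph{linear scaling rule}~\citep{goyal,smith}. \citet{zhao} analyze~(b) under the name stagewise enlargement of batch size~(SEBS). For learning rates up to order $1/L$, their training error bound depends only on the ratio of learning rate to batch size, and they conclude that (a) and (b) have the same effect.

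A common upper bound does not show that two methods have the same error on a given problem. This limitation also applies to the minimax rates for mini-batch SGD~\citep{dekel} and to generalization bounds that hold for all batch schedules~\citep{niko}. A user who replaces (a) by (b) needs a comparison of the two runs themselves.

Such comparisons exist in special cases. For least squares, the risk can be computed accurately enough to compare batch sizes~\citep{jain,meterez,wang,colomban}, and the rule holds until $\eta$ approaches the stability limit. For other losses, both runs can be compared with a stochastic differential equation~\citep{litaie,limalladi}. Under strong convexity, small step expansions hold uniformly in time~\citep{dieuleveut,liwang}. These results need higher derivatives of the loss, and their constants depend on the problem. They do not say how large $b$ may be.

In this paper, we answer this question for smooth convex losses. Write $\eps=\eta L$, and let $\tau$ be $L$ times the sum of the learning rates, which is the same for both strategies. Our contributions are the following:
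\begin{itemize}
\item We prove that on every problem the average losses of (a) and SEBS differ by a relative error $O(\sqrt{\eps\tau})$. The bound contains neither the dimension nor the gradient variance.
\item We propose randomized SEBS~(RSEBS), whose batch sizes are geometric random variables. Its relative error is $O(\eps\sqrt\tau)$.
\item We prove corresponding bounds for the test error of the final model, for any number of epochs. Under strong convexity, all these bounds hold with $\min\{\tau,\kappa\}$ in place of $\tau$.
\item We prove matching lower bounds for the training error~(Table~\ref{tab}). In particular, SEBS can be worse than (a) by a factor of order $\sqrt\kappa$ on a problem that satisfies Assumptions~1--4 of \citet{zhao}. Their upper bound remains valid on this problem, but the equivalence does not.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{convex} & \multicolumn{2}{c}{strongly convex, $\tau\ge\kappa$}\\
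 & upper bound & lower bound & upper bound & lower bound\\ \hline
SEBS & $\sqrt{\eps\tau}$ & $\sqrt{\eps\tau}$ & $\sqrt{\eps\kappa}$ & $\eps\sqrt\kappa$\\
RSEBS & $\eps\sqrt\tau$ & $\eps\sqrt\tau$ & $\eps\sqrt\kappa$ & $\eps\sqrt\kappa$\\ \hline
\end{tabular}
\caption{Worst-case relative gap in training error from strategy~(a), up to constants. Each lower bound holds when it exceeds an absolute constant.}\label{tab}
\end{table}

Several of our tools come from earlier work. The auxiliary sequence $x_k$ below is the virtual iterate of \citet{mania}. Bounding a discretization error by telescoping Bregman divergences follows \citet{nochetto}, who treat deterministic gradient flows. Random step lengths are used in sampling to remove resonance and bias~\citep{bourabee,shenlee}, and geometric loop lengths are used by \citet{leijordan}. Our lower bounds use sorted $\ell_1$ norms~\citep{bogdan} and the construction behind smooth convex interpolation~\citep{taylor}.

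\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and $D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. The letters $K$ and $c$ denote positive absolute constants, which may change from line to line.

\begin{assumption}\label{as:1}
Each $f(\cdot;\xi)$ is convex and $L$-smooth.
\end{assumption}
\begin{assumption}\label{as:2}
$F$ attains its minimum $F^*$ and is $\mu$-strongly convex, where $\mu\ge0$. We put $\kappa=L/\mu\in[1,\infty]$.
\end{assumption}
\begin{assumption}\label{as:3}
$\eps=\eta L\le\eps_0$, where $\eps_0$ is a sufficiently small absolute constant.
\end{assumption}

We use the following standard facts~\citep{nesterov}. Assumptions~\ref{as:1} and~\ref{as:2} give
\begin{align}\label{eq:coco}
\|\nabla F(x)-\nabla F(y)\|^2\le\E_\xi\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le2LD(x,y),\qquad \mu\|x-y\|^2\le 2D(x,y).
\end{align}
If $\phi\ge0$ is $L$-smooth, then $\sqrt\phi$ is $\sqrt{L/2}$-Lipschitz and
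\begin{align}\label{eq:self}
\|\nabla\phi\|^2\le2L\phi,\qquad \phi(x)\le2\phi(y)+L\|x-y\|^2.
\end{align}

Let $\xi_0,\dots,\xi_{C-1}$ be independent uniform draws from the training set. A \emph{schedule} is a sequence of positive integers $b_0,\dots,b_{C-1}$ that is constant on each stage, with each stage length a multiple of its value. Define
\begin{align*}
\gamma_k=\frac{\eta}{b_k},\qquad t_k=\sum_{i<k}\gamma_i,\qquad t=t_C,\qquad \tau=Lt,\qquad H=\min\{\tau,\kappa\}.
\end{align*}
We assume $\tau\ge1$. Strategy~(a) is
\begin{align}\label{eq:a}
y_{k+1}=y_k-\gamma_k\nabla f(y_k;\xi_k).
\end{align}
A larger base batch size is covered by treating each base mini-batch as one instance. Strategy~(b) starts from the same point $x_0=y_0$ and can be written as
\begin{align}\label{eq:b}
x_{k+1}=x_k-\gamma_k\nabla f(w_k;\xi_k),\qquad
w_k=\begin{cases}x_k&\text{if a new batch starts at }k,\\ w_{k-1}&\text{otherwise.}\end{cases}
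\end{align}
Here $w_k$ is the model parameter and $x_k$ accumulates the pending update. We set $w_{-1}=x_0$ and $w_C=x_C$. In SEBS, the batch containing $k$ has exactly $b_k$ instances, so there are $\tau/\eps$ updates. This is the method of \citet{zhao} without their optional penalty, with each stage started from the last iterate of the previous one.

The training errors and their averages are
\begin{align*}
\ell^a_k=\E F(y_k)-F^*,\qquad \ell^b_k=\E F(w_k)-F^*,\qquad \bar\ell^{\,i}=\frac1t\sum_{k<C}\gamma_k\ell^i_k\quad(i=a,b).
\end{align*}
Thus $\bar\ell^{\,i}$ is the error of a randomly selected iterate.

\section{Equivalence of the Two Strategies}
This section compares (a) and (b) on an arbitrary problem under Assumptions~\ref{as:1}--\ref{as:3}. All proofs are in the appendices.

\subsection{Relationship between Batch Size and Trajectory}
For $\lambda\in[0,\mu/2]$, put $\omega_k=e^{-\lambda(t-t_k)}$ and define
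\begin{align*}
\EM^a=\ell^a_C+\sum_{k<C}\omega_k\gamma_k\E\|\nabla F(y_k)\|^2,\qquad
\EM^b=\ell^b_C+\sum_{k<C}\omega_k\gamma_k\E\|\nabla F(w_k)\|^2.
\end{align*}
By~(\ref{eq:self}), these quantities are controlled by the loss curves alone.

\begin{lemma}\label{lem:first}
For SEBS, and for RSEBS defined below, we have $c\,\EM^a\le\EM^b\le K\EM^a$ and
\begin{align}\label{eq:dist}
L\,\E\|x_C-y_C\|^2\le K\eps\,\EM^a.
\end{align}
If $\lambda=0$, we also have
\begin{align}\label{eq:distavg}
L^2\sum_{k<C}\gamma_k\E\|x_k-y_k\|^2\le K\eps H\,\EM^a.
\end{align}
\end{lemma}

The usual analysis bounds the effect of a stale gradient by $L\|x_k-w_k\|^2$, which brings in the gradient variance. We bound it by $D(x_k,w_k)$. These divergences telescope, so the variance never appears.

\subsection{RSEBS Algorithm}
SEBS evaluates gradients on a periodic grid. Section~\ref{sec:lower} shows that the noise can resonate with this grid. RSEBS, given in Algorithm~\ref{alg}, removes the period by closing each batch at a random time. It computes the same number of gradients as SEBS, and its expected number of updates is at most $\tau/\eps+1$. The gradients of a batch are summed with weight $\eta/b_k$, and are not divided by the realized batch size. The batch boundaries can be drawn in advance, so each batch is still processed in parallel.

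\begin{algorithm}[t]
\caption{RSEBS}\label{alg}
\begin{algorithmic}
\STATE Input: $x_0$, $\eta$, schedule $b_0,\dots,b_{C-1}$. Set $w=x=x_0$.
\FOR{$k=0,1,\dots,C-1$}
\STATE With probability $p_k=1/(b_k+1)$, independently of everything else, set $w=x$;
\STATE $x=x-(\eta/b_k)\nabla f(w;\xi_k)$;
\ENDFOR
\STATE Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:second}
For RSEBS, (\ref{eq:dist}) and~(\ref{eq:distavg}) hold with $\eps^2$ in place of $\eps$.
\end{lemma}

The reason is the identity $\gamma_k(1-p_k)=\eta p_k$. It splits the error of the stale gradient exactly into a telescoping term and a martingale difference. No Taylor expansion is used, so no regularity of the Hessian is needed.

\subsection{Theoretical Analysis about Training Error}
Define
\begin{align*}
\Gamma=\sqrt{\eps H}\quad\text{for SEBS},\qquad\qquad \Gamma=\eps\sqrt H\quad\text{for RSEBS}.
\end{align*}

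\begin{theorem}\label{thm:train}
For every problem, schedule and initialization,
\begin{align*}
|\bar\ell^{\,a}-\bar\ell^{\,b}|\le K\Gamma\min_{i\in\{a,b\}}\Big(\bar\ell^{\,i}+\frac{\ell^i_C}{\tau}\Big).
\end{align*}
\end{theorem}

The gap is measured against the loss that is actually achieved, which may be far below any worst-case bound. The term $\ell^i_C/\tau$ dominates only if the final loss exceeds $\tau$ times the average loss. When $\mu>0$, the factor $\Gamma$ stays bounded however long training lasts.

\subsection{Theoretical Analysis about Generalization Error}
We now compare the final models. Let $\hat\ell=\max_{k\le C}e^{-\mu(t-t_k)/4}\ell^a_k$.

\begin{theorem}\label{thm:test}
Let $T$ be any $L$-smooth function with $T^*=\inf T>-\infty$. Then
\begin{align*}
\Big|\sqrt{\E T(w_C)-T^*}-\sqrt{\E T(y_C)-T^*}\Big|\le K\Gamma\sqrt{\hat\ell}.
\end{align*}
\end{theorem}

We draw two conclusions:
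\begin{itemize}
\item We may take $T$ to be the population risk. The bound then compares the two test errors on each fixed training set, and $C$ may exceed the size of that set by any factor.
\item The discount in $\hat\ell$ suits stagewise training. Suppose that $\ell^a_k\le\ell\rho^{-s}$ throughout stage $s=1,\dots,S$, where $\rho>1$, and that the learning rates of each stage sum to at least $4\ln(\rho)/\mu$. Then $\hat\ell\le\ell\rho^{1-S}$, so the gap is measured against the final accuracy.
\end{itemize}

\section{Lower Bounds for SEBS and RSEBS}\label{sec:lower}
A single stage suffices for the lower bounds. In this section $b_k=b$ and $\gamma_k=\gamma=\eta/b$ for all $k$.

\subsection{Sharpness of the Training Error Bounds}
\begin{theorem}\label{thm:lower}
There is an absolute constant $K_0$ with the following property. Fix any $L$, any $\eta\le\eps_0/L$, any $b\ge2$ and any multiple $C$ of $b$.
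\begin{itemize}
\item[(i)] Consider either SEBS or RSEBS, and let $\kappa\in[1,\infty]$ satisfy $\eps\sqrt H\ge K_0$. There is a strongly convex problem with condition number at most $\kappa$ on which
\begin{align*}
\bar\ell^{\,b}>c\,\eps\sqrt H\,\max_{k\le C}\ell^a_k.
\end{align*}
\item[(ii)] Consider SEBS, and let $\sqrt{\eps\tau}\ge K_0$. There is a convex problem on which
\begin{align*}
\bar\ell^{\,b}>c\sqrt{\eps\tau}\,\max_{k\le C}\ell^a_k.
\end{align*}
\end{itemize}
In both cases $F$ is $L$-smooth and $f(\cdot;\xi)-F$ is linear.
\end{theorem}

Theorems~\ref{thm:train} and~\ref{thm:lower} together give the following conclusions:
\begin{itemize}
\item To stay within a large constant factor of (a) on all convex problems, SEBS needs order $\tau^2$ updates and RSEBS needs order $\tau^{3/2}$. Stability alone requires only order $\tau$.
\item Take the textbook learning rate $\gamma=1/(L\sqrt C)$. Worst-case rates then allow batch sizes up to order $\sqrt C$~\citep{dekel}. On a given problem, however, SEBS can lose a factor of order $\sqrt b$. For RSEBS we have $\Gamma=b/C^{1/4}$, which tends to zero whenever $b=o(C^{1/4})$.
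\item For $\eps=\eps_0$ and $\tau\ge\kappa$, the worst-case factor on strongly convex problems is $\Theta(\sqrt\kappa)$. Since $C$ is arbitrary, longer training does not remove it.
\end{itemize}

\subsection{Construction of the Hard Problems}
Each hard problem has two blocks. A \emph{probe} has a group of coordinates whose norm is slightly larger under (b) than under (a). An \emph{amplifier} turns this difference into a large difference in loss. By rescaling, we take $L=4$.

\begin{definition}
A probe with separation $\Delta$ consists of a radius $R\ge0$ and, for each $N$, the following objects on a Euclidean space with coordinates $u=(v,e)$:
\begin{itemize}
\item an initial point $u_0$ and a zero-mean vector $\nu$, uniform on a finite multiset;
\item convex $2$-smooth functions $\tilde G\le G$, where $G\ge0$ is coercive and $\tilde G-\|e\|^2/4$ is convex.
\end{itemize}
Let $\tilde u^i_k=(\tilde v^i_k,\tilde e^i_k)$ be the model parameters of strategy $i$ on the losses $\tilde G(u)-\langle\nu,u\rangle/\gamma$. As $N\to\infty$, we require for all $k\le C$ and $i\in\{a,b\}$ that
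\begin{gather}
\E(G-\tilde G)(\tilde u^i_k)=o(1),\qquad \E G(\tilde u^a_k)\le K+o(1),\qquad \E(\|\tilde e^a_k\|-R)_+^2=o(1),\label{eq:p1}\\
\frac1C\sum_{k<C}\E(R+\Delta-\|\tilde e^b_k\|)_+^2\le K\Delta^2(\eta+1/t)+o(1).\label{eq:p2}
\end{gather}
\end{definition}

\begin{lemma}[Amplifier]\label{lem:amp}
Let $\alpha>0$ be a sufficiently small absolute constant. Suppose that a probe with separation $\Delta\in[\eta/900,\sqrt\eta]$ is given, and that $\eta+1/t\le\alpha^8$ and $1/(\alpha^2t)\le\mu\le1/100$. Then there is a convex $4$-smooth problem, with $f(\cdot;\xi)-F$ linear, on which
\begin{align*}
\max_{k\le C}\ell^a_k\le K,\qquad \bar\ell^{\,b}\ge\frac{\alpha^7\Delta}{12\sqrt\mu}-K.
\end{align*}
If $G$ is $\mu$-strongly convex, then so is $F$.
\end{lemma}

In the amplifier, each instance moves one new coordinate by a fixed amount, and that coordinate then decays geometrically. After sorting, the parameter is a constant profile determined by the decay rate. Sorted $\ell_1$ norms let one convex function support two such profiles with very different losses. Only a weak force is needed to select between them, and the probe supplies it.

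\begin{lemma}[Quadratic probe]\label{lem:quad}
For both SEBS and RSEBS, there is a probe with $G(e)=\|e\|^2/2$ and $\Delta=\eta/900$.
\end{lemma}

\begin{lemma}[Resonant probe]\label{lem:res}
For SEBS, there is a probe with $\Delta=c\sqrt\eta$.
\end{lemma}

In the resonant probe, the noise of each instance advances a phase by exactly $2\pi/b$ modulo $2\pi$, although it has mean zero. Strategy~(a) sees a rotating force that averages out. SEBS looks only once every $b$ instances and sees an almost constant force.

\section{Conclusion}
We have determined the scale at which enlarging the batch size stops being equivalent to decreasing the learning rate on smooth convex problems. The scale is $\eta L\approx1/\tau$ for fixed batch sizes and $\eta L\approx1/\sqrt\tau$ for geometric ones. One case in Table~\ref{tab} remains open: for fixed batch sizes on strongly convex problems, our bounds match only when $\eta L$ is a constant. The hard problems have high dimension, the constants are not optimized, and the upper bounds do not cover nonconvex losses.

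\appendix

\section{Upper Bounds}
Throughout this appendix, $F^*=0$, $d_k=x_k-y_k$ and $g_k=\nabla F(w_k)$. The weights $\omega_k$ are nondecreasing, $\omega_C=1$, and they change by at most a factor $2$ while $t_k$ increases by $\eta$. We use two elementary facts about a nonnegative sequence $s_k$. First, summation by parts gives
\begin{align}\label{eq:abel}
\sum_{k<C}\omega_{k+1}(s_{k+1}-s_k)\le s_C.
\end{align}
Second, if $s_{k+1}\le(1-\mu\gamma_k/2)s_k+r_k$ with $r_k\ge0$, then
\begin{align}\label{eq:rec}
s_C\le\omega_0s_0+\sum_{k<C}\omega_{k+1}r_k,\qquad \sum_{k<C}\gamma_ks_k\le\frac{2H}{L}\Big(s_0+\sum_{k<C}r_k\Big).
\end{align}
The first bound follows from $\omega_{k+1}(1-\mu\gamma_k/2)\le\omega_k$. The second holds because $\max_ks_k$ and $\frac\mu2\sum_k\gamma_ks_k$ are both at most $s_0+\sum_kr_k$.

\subsection{Proof of Lemma~\ref{lem:first}}
The instance $\xi_k$ is independent of $(x_k,y_k,w_k)$, and
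\begin{align*}
\langle g_k-\nabla F(y_k),d_k\rangle=D(x_k,y_k)+D(y_k,w_k)-D(x_k,w_k).
\end{align*}
Expanding $\|d_{k+1}\|^2$ and using~(\ref{eq:coco}) with $\gamma_kL\le1/2$, we get
\begin{align}\label{eq:one}
\E\|d_{k+1}\|^2\le(1-\mu\gamma_k)\E\|d_k\|^2-\gamma_k\E D(y_k,w_k)+2\gamma_k\E D(x_k,w_k).
\end{align}
We claim that
\begin{align}\label{eq:pump}
\sum_{k<C}\omega_k\gamma_k\E D(x_k,w_k)\le K\eta\,\EM^b.
\end{align}

\emph{SEBS.} Consider a batch $m\le k<m'$, so that $w_k=x_m$. The conditional mean of $x_{m'}$ given $\xi_0,\dots,\xi_{k-1}$ is within $\eta\|g_m\|$ of $x_k$. Apply~(\ref{eq:self}) and Jensen's inequality to the convex function $D(\cdot,x_m)$:
\begin{align*}
\E D(x_k,x_m)&\le2\E D(x_{m'},x_m)+L\eta^2\E\|g_m\|^2\\
&=2\E[F(x_{m'})-F(x_m)]+(2+\eps)\eta\,\E\|g_m\|^2.
\end{align*}
Multiply by $\omega_{m'}\gamma_k$ and sum over $k$ and over the batches. The $\gamma_k$ of a batch sum to $\eta$. Hence~(\ref{eq:abel}), applied along the batch boundaries, gives~(\ref{eq:pump}).

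\emph{RSEBS.} Let $\beta_k=\E D(x_k,w_{k-1})$. Then $\beta_0=0$, $\E D(x_k,w_k)=(1-p_k)\beta_k$, and
\begin{align*}
\beta_{k+1}=(1-p_k)\beta_k+\E[F(x_{k+1})-F(x_k)]+\gamma_k\E\|g_k\|^2.
\end{align*}
Since $\lambda\gamma_k\le2\eps p_k$ and $p_k\le1/2$, we have $\omega_{k+1}(1-p_k)\le\omega_k(1-p_k/2)$. Multiplying by $\omega_{k+1}$ and using~(\ref{eq:abel}), we obtain
\begin{align}\label{eq:beta}
\beta_C+\frac12\sum_{k<C}\omega_kp_k\beta_k\le2\EM^b.
\end{align}
This gives~(\ref{eq:pump}), because $\gamma_k(1-p_k)=\eta p_k$.

\emph{Conclusion.} Multiply~(\ref{eq:one}) by $\omega_{k+1}$, sum, and use~(\ref{eq:pump}):
\begin{align}\label{eq:all}
\E\|d_C\|^2+\sum_{k<C}\omega_k\gamma_k\E[D(y_k,w_k)+D(x_k,w_k)]\le K\eta\,\EM^b.
\end{align}
We compare the final losses by~(\ref{eq:self}) and the gradients by~(\ref{eq:coco}). Together with~(\ref{eq:all}), this yields
\begin{align*}
\EM^a\le2\EM^b+K\eps\,\EM^b,\qquad \EM^b\le2\EM^a+K\eps\,\EM^b.
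\end{align*}
For small $\eps_0$, the two quantities are therefore comparable. Now~(\ref{eq:dist}) follows from~(\ref{eq:all}), and~(\ref{eq:distavg}) follows from~(\ref{eq:rec}), (\ref{eq:one}) and~(\ref{eq:pump}). \qed

\subsection{Proof of Lemma~\ref{lem:second}}
Let $I_k\in\{0,1\}$ indicate an update at step $k$, and put $\delta_k=\nabla F(x_k)-g_{k-1}$. Then $g_k-g_{k-1}=I_k\delta_k$ and $\nabla F(x_k)-g_k=(1-I_k)\delta_k$. Hence
\begin{align*}
\gamma_k(\nabla F(x_k)-g_k)=\eta(g_k-g_{k-1})+m_k,\qquad m_k=\big(\gamma_k-(\gamma_k+\eta)I_k\big)\delta_k.
\end{align*}
Since $p_k=\gamma_k/(\gamma_k+\eta)$, the vector $m_k$ has conditional mean zero and conditional second moment $\gamma_k\eta\|\delta_k\|^2$. Define
\begin{gather*}
u_k=d_k-\eta g_{k-1},\qquad a_k=\nabla F(x_k)-\nabla F(y_k),\\
n_k=\nabla f(w_k;\xi_k)-\nabla f(y_k;\xi_k)-g_k+\nabla F(y_k).
\end{gather*}
Then $u_{k+1}=u_k-\gamma_ka_k+m_k-\gamma_kn_k$. The vectors $u_k$, $a_k$ and $\delta_k$ are determined before $I_k$ is drawn, and $n_k$ has mean zero given the past and $I_k$. Therefore
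\begin{align*}
\E\|u_{k+1}\|^2=\E\|u_k-\gamma_ka_k\|^2+\gamma_k\eta\,\E\|\delta_k\|^2+\gamma_k^2\E\|n_k\|^2.
\end{align*}
By~(\ref{eq:coco}), $\langle a_k,d_k\rangle\ge\max\{\|a_k\|^2/L,\ \mu\|d_k\|^2\}$. Also $2\eta\langle a_k,g_{k-1}\rangle\le\|a_k\|^2/(2L)+2L\eta^2\|g_{k-1}\|^2$ and $\|d_k\|^2\ge\|u_k\|^2/2-\eta^2\|g_{k-1}\|^2$. These give
\begin{align*}
\|u_k-\gamma_ka_k\|^2\le(1-\mu\gamma_k/2)\|u_k\|^2+3\gamma_kL\eta^2\|g_{k-1}\|^2.
\end{align*}
Using $p_k\le1/2$ and~(\ref{eq:coco}), we have
\begin{align*}
\E\|g_{k-1}\|^2\le2\E\|g_k\|^2,\qquad \E\|\delta_k\|^2\le4L\,\E D(x_k,w_k),\qquad \E\|n_k\|^2\le2L\,\E D(y_k,w_k).
\end{align*}
Thus $s_k=\E\|u_k\|^2$ satisfies the hypothesis of~(\ref{eq:rec}) with
\begin{align*}
r_k=K\eps\gamma_k\,\E\big[\eta\|g_k\|^2+D(x_k,w_k)+D(y_k,w_k)\big].
\end{align*}
By~(\ref{eq:all}) and Lemma~\ref{lem:first}, $\sum_k\omega_{k+1}r_k\le K\eps\eta\,\EM^a$.

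It remains to bound the two boundary terms. Convexity gives $\ell^a_{k+1}\ge\ell^a_k-\gamma_k\E\|\nabla F(y_k)\|^2$. Hence $\omega_0\ell^a_0\le\EM^a$, and $\omega_0s_0\le2\eps\eta\,\EM^a$. At the other end, (\ref{eq:coco}), (\ref{eq:self}) and~(\ref{eq:beta}) give $\E\|g_{C-1}\|^2\le4L(\ell^b_C+\beta_C)\le KL\EM^a$.

Finally, $\|d_k\|^2\le2\|u_k\|^2+2\eta^2\|g_{k-1}\|^2$. So~(\ref{eq:rec}) yields $\E\|d_C\|^2\le K\eps\eta\,\EM^a$. For $\lambda=0$, it also yields $\sum_k\gamma_k\E\|d_k\|^2\le K(\eps\eta H/L+\eta^2)\EM^a$. Since $H\ge1$, both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:train}}
Take $\lambda=0$ and put $c_k=-\E\langle g_k,x_k-w_k\rangle$. Then
\begin{align*}
\ell^a_k-\ell^b_k=-\E\langle g_k,d_k\rangle-c_k+\E D(y_k,w_k).
\end{align*}
For SEBS, $0\le c_k\le\eta\E\|g_k\|^2$. For RSEBS, $c_0=0$ and $(\eta+\gamma_{k+1})c_{k+1}=\eta c_k+\eta\gamma_k\E\|g_k\|^2$. In both cases $c_k\ge0$ and $\sum_k\gamma_kc_k\le\eta\EM^b$. The Cauchy--Schwarz inequality, (\ref{eq:all}) and Lemmas~\ref{lem:first} and~\ref{lem:second} now give
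\begin{align*}
t\,|\bar\ell^{\,a}-\bar\ell^{\,b}|\le\Big(\EM^b\sum_{k<C}\gamma_k\E\|d_k\|^2\Big)^{1/2}+K\eta\,\EM^b\le\frac{K(\Gamma+\eps)}{L}\min\{\EM^a,\EM^b\}.
\end{align*}
We conclude using $\eps\le\Gamma$ and $\EM^i\le\ell^i_C+2\tau\bar\ell^{\,i}$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}
The function $\sqrt{T-T^*}$ is $\sqrt{L/2}$-Lipschitz. By Minkowski's inequality, the left side is at most $(L\,\E\|d_C\|^2/2)^{1/2}$. With $\lambda=\mu/2$, we have
\begin{align*}
\EM^a\le\hat\ell\Big(1+2L\sum_{k<C}\gamma_ke^{-\mu(t-t_k)/4}\Big)\le9H\hat\ell.
\end{align*}
Apply Lemma~\ref{lem:first} for SEBS and Lemma~\ref{lem:second} for RSEBS. \qed

\section{Lower Bounds}
In this appendix, $o(1)$ refers to $N\to\infty$ with all other parameters fixed. We use the following standard properties of Moreau envelopes. If $\Psi$ is proper, closed and convex, then
\begin{align*}
\Psi_\beta(x)=\min_{x'}\Big\{\Psi(x')+\frac\beta2\|x-x'\|^2\Big\}
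\end{align*}
is convex and $\beta$-smooth. If $g\in\partial\Psi(x')$, then at $x'+g/\beta$ the envelope has gradient $g$ and value $\Psi(x')+\|g\|^2/(2\beta)$.

\subsection{Proof of Lemma~\ref{lem:amp}}
In this proof, $K$ does not depend on $\alpha$. Set
\begin{gather*}
h=\sqrt\mu,\qquad \theta=\alpha^8/h,\qquad A=\sqrt{\gamma\theta},\qquad \delta=\Delta/\alpha,\qquad \rho=\alpha^4\Delta,\\
h_a=h,\qquad h_b=(1-\delta)h.
\end{gather*}
We have $h\le1/10$ and $\delta\le\alpha^3\le1/2$.

\paragraph{Step 1: two profiles.}
For $i\in\{a,b\}$, define positive decreasing vectors in $\R^N$ by
\begin{align*}
p_i(r)=A(1-\gamma h_i)^r\quad(0\le r<N),\qquad g_i=(h_i-\mu)p_i,\qquad q_i=p_i-g_i.
\end{align*}
Geometric summation gives $\langle p_i,p_j\rangle=\theta/(h_i+h_j-\gamma h_ih_j)+o(1)$, as well as $\|p_i\|^2\le\theta/h_i$ and $\|g_i\|\le\alpha^4$. Entrywise, $q_b-q_a\ge(1-h)(p_b-p_a)$. Hence, for large $N$,
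\begin{align}\label{eq:W}
W:=\langle g_a,q_b-q_a\rangle\ge\frac{(1-h)^2(1-\gamma h)}{4}\,\delta\theta-o(1)\ge\frac{\alpha^7\Delta}{6\sqrt\mu}.
\end{align}
Next, $0\le p_b(r)-p_a(r)\le Ar\gamma\delta h(1-\gamma h/2)^{r-1}$ and $g_b-g_a=(h_b-\mu)(p_b-p_a)-\delta hp_a$. These imply
\begin{align}\label{eq:close}
\mu\|p_b-p_a\|^2+\|g_b-g_a\|^2\le K\delta^2\theta h=K\alpha^6\Delta^2.
\end{align}
The sequences $P=p_b-p_a$ and $Q=h_bp_b-h_ap_a$ satisfy $P(r+1)=P(r)-\gamma Q(r)$, with $P(0)=0$ and $P(r)\to0$. Squaring and summing over $r$ gives $\langle Q,P\rangle=\gamma\|Q\|^2/2+o(1)$. Therefore, for small $\alpha$ and large $N$,
\begin{align}\label{eq:margin}
\langle g_b-g_a,q_b-q_a\rangle=\langle Q,P\rangle-\mu\|P\|^2-\|g_b-g_a\|^2\ge-\rho\Delta/2.
\end{align}

\paragraph{Step 2: the problem.}
Let $\Pi$ range over the signed permutation matrices of order $N$, and put $S_i(z)=\max_\Pi\langle\Pi g_i,z\rangle$. The rearrangement inequality gives $S_i(\Pi q_j)=\langle g_i,q_j\rangle$. Define
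\begin{gather*}
\Psi(e,z)=\max\big\{0,\ \ S_a(z)-\langle g_a,q_a\rangle,\ \ S_b(z)-\langle g_b,q_a\rangle+\rho(\|e\|-R)\big\},\qquad M=\Psi_1,\\
F(u,z)=G(u)+\frac\mu2\|z\|^2+M(e,z).
\end{gather*}
The three terms of $F$ are nonnegative. The function $F$ is convex, coercive and $4$-smooth, and it is $\mu$-strongly convex if $G$ is.

Let $\nu'$ be $A$ times a uniformly random signed basis vector of $\R^N$, independent of $\nu$. An instance is $\xi=(\nu,\nu')$, with loss
\begin{align*}
f(u,z;\xi)=F(u,z)-\big(\langle\nu,u\rangle+\langle\nu',z\rangle\big)/\gamma.
\end{align*}
Both strategies start at $(u_0,p_a)$.

If $\|e\|\le R$, then the second entry of the maximum is active at $(e,\Pi q_a)$, with value $0$. Hence
\begin{align}\label{eq:pha}
\nabla M(e,\Pi p_a)=(0,\Pi g_a),\qquad M(e,\Pi p_a)=\|g_a\|^2/2.
\end{align}
Now let $\|e\|\ge R+\Delta$ and $\hat e=e/\|e\|$. At $(e-\rho\hat e,\Pi q_b)$, the second entry equals $W>0$. The third entry is at least $\langle g_b,q_b-q_a\rangle+\rho\Delta/2$, which is at least $W$ by~(\ref{eq:margin}). So the third entry is active, and
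\begin{align}\label{eq:phb}
\nabla M(e,\Pi p_b)=(\rho\hat e,\Pi g_b),\qquad M(e,\Pi p_b)\ge W.
\end{align}

\paragraph{Step 3: comparison runs.}
Fix a strategy $i$. Index its batches by $j$, let $B_j$ be their sizes, and put $\eta_j=\gamma B_j$. Given the past, $B_j$ is $1$, $b$, or a geometric variable of mean $b+1$ truncated at the remaining number of instances. In each case, conditionally on the past,
\begin{align}\label{eq:mom}
\E\eta_j^m\le K\eta^{m-1}\E\eta_j\qquad(m=2,3,4).
\end{align}
In the geometric case, this is immediate if the truncation level is at most $b+1$. Otherwise it follows from $\E B_j\ge cb$ and $\E B_j^m\le Kb^m$. For quantities $X_j$ determined at the start of batch $j$, write $\avg(X)=t^{-1}\E\sum_j\eta_jX_j$. This is the average used in $\bar\ell^{\,i}$ and in~(\ref{eq:p2}).

Let $\tilde u_j$ be the probe run with the same noise and batches. Let $\tilde z_j$ be the run of strategy $i$ on $\frac{h_i}2\|z\|^2-\langle\nu',z\rangle/\gamma$, started at $p_i$. Choose $\Pi_j$ to minimize the norm of $\zeta_j=\tilde z_j-\Pi_jp_i$. We claim that
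\begin{align}\label{eq:zeta}
\max_j\E\|\zeta_j\|^2=o(1)\quad(i=a),\qquad\qquad \avg(\|\zeta\|^2)\le K\alpha^8\eta^2+o(1)\quad(i=b).
\end{align}

To prove this, let $z'_{k+1}=(1-\gamma h_i)z'_k+\nu'_k$ with $z'_0=p_i$. With probability $1-o(1)$, the $C$ selected coordinates are distinct and have index at least $\sqrt N$. On this event, each $z'_k$ is within $o(1)$ of a signed permutation of $p_i$. Off this event, $z'_k$ is bounded uniformly in $N$. This proves the claim for $i=a$.

For $i=b$, let $\varphi_j=\tilde z_j-z'_{k_j}$, where batch $j$ starts at $k_j$. Then $\varphi_0=0$ and
\begin{align*}
\varphi_{j+1}=(1-\eta_jh_b)\varphi_j+m_j+n_j.
\end{align*}
Here $m_j=[1-\eta_jh_b-(1-\gamma h_b)^{B_j}]z'_{k_j}$ has norm at most $\eta_j^2h^2\|z'_{k_j}\|/2$. The term $n_j$ is a sum of $B_j$ fresh noise vectors with coefficients in $[0,\eta_jh]$. Given the past and $B_j$, it has mean zero and second moment at most $\theta h^2\eta_j^3$. We expand the square and use $2\langle\varphi_j,m_j\rangle\le\eta_jh_b\|\varphi_j\|^2+\|m_j\|^2/(\eta_jh_b)$. Summing over $j$ with~(\ref{eq:mom}) gives
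\begin{align*}
h\avg(\|\varphi\|^2)\le K\eta^2h^3\avg(\|z'\|^2)+K\theta h^2\eta^2.
\end{align*}
The batches are independent of $z'$, and $\E\|z'_k\|^2\le\theta/h_b$. Hence $\avg(\|\varphi\|^2)\le K\eta^2\theta h$, which proves~(\ref{eq:zeta}).

\paragraph{Step 4: the true run follows the comparison run.}
Let $(u_j,z_j)$ be the true model parameter in batch $j$. Let $d_j=(u_j-\tilde u_j,z_j-\tilde z_j)$, with blocks $d^e_j$ and $d^z_j$. Let $e^*_j$ be a point nearest to $\tilde e_j$ in the set $\{\|e\|\le R\}$ if $i=a$, and in the set $\{\|e\|\ge R+\Delta\}$ if $i=b$. Put $\rho_a=0$, $\rho_b=\rho$ and
\begin{align*}
o_j=(e^*_j,\Pi_jp_i),\qquad \chi_j=(G-\tilde G)(\tilde u_j),\qquad r_j=\chi_j+\rho_i^2+\|\zeta_j\|^2+\|\tilde e_j-e^*_j\|^2.
\end{align*}
We drop the index $j$ and pad vectors with zeros where needed. The noise cancels, so $d_{j+1}=d-\eta_jX$, where
\begin{align*}
X=X_1+X_2+\mu d^z+X_3,\qquad X_1=\nabla G(u)-\nabla\tilde G(\tilde u),\qquad X_2=\nabla M(e,z)-\nabla M(o).
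\end{align*}
By~(\ref{eq:pha}) and~(\ref{eq:phb}), the $e$-block of $X_3$ has norm $\rho_i$ and its $z$-block is $-(h_i-\mu)\zeta$. We bound the three inner products with $d$.

For $X_1$, add the inequalities
\begin{align*}
G(\tilde u)&\ge G(u)+\langle\nabla G(u),\tilde u-u\rangle+\tfrac14\|\nabla G(u)-\nabla G(\tilde u)\|^2,\\
G(u)&\ge\tilde G(\tilde u)+\langle\nabla\tilde G(\tilde u),u-\tilde u\rangle+\tfrac14\|d^e\|^2.
\end{align*}
Applying~(\ref{eq:self}) to $G$ minus the tangent plane of $\tilde G$ at $\tilde u$ gives $\|\nabla G(\tilde u)-\nabla\tilde G(\tilde u)\|^2\le4\chi$. Therefore
\begin{align*}
\langle X_1,d\rangle\ge\tfrac14\|d^e\|^2+\tfrac18\|X_1\|^2-2\chi.
\end{align*}
For $X_2$, the function $M$ is convex and $1$-smooth, so $\langle X_2,(e,z)-o\rangle\ge\|X_2\|^2$. Therefore
\begin{align*}
\langle X_2,d\rangle\ge\tfrac12\|X_2\|^2-\tfrac12\|\zeta\|^2-\tfrac12\|\tilde e-e^*\|^2.
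\end{align*}
For $X_3$, Young's inequality and $h^2=\mu$ give
\begin{align*}
\langle X_3,d\rangle\ge-\tfrac18\|d^e\|^2-2\rho_i^2-\tfrac\mu2\|d^z\|^2-\tfrac12\|\zeta\|^2.
\end{align*}
Put $V=\|d^e\|^2+\mu\|d^z\|^2+\|X_1\|^2+\|X_2\|^2$. We have shown $\langle X,d\rangle\ge V/8-2r$, and clearly $\|X\|^2\le4(V+r)$. By~(\ref{eq:mom}), for small $\eta$,
\begin{align}\label{eq:shadow}
\E\|d_{j+1}\|^2\le\E\|d_j\|^2-\tfrac18\E[\eta_jV_j]+K\E[\eta_jr_j].
\end{align}

\paragraph{Step 5: the two losses.}
For $i=a$, we have $d_0=0$. By~(\ref{eq:p1}) and~(\ref{eq:zeta}), $\E r_j=o(1)$ for every $j$. Hence~(\ref{eq:shadow}) gives $\E\|d_j\|^2=o(1)$. We apply~(\ref{eq:self}) to each term of $F$ and use~(\ref{eq:p1}) and~(\ref{eq:pha}):
\begin{align*}
\E F(y_k)\le2\E G(\tilde u^a_k)+\mu\|p_a\|^2+\|g_a\|^2+o(1)\le K.
\end{align*}
It follows that $0\le F^*\le K$ and $\max_k\ell^a_k\le K$.

For $i=b$, (\ref{eq:close}) and $\mu t\ge\alpha^{-2}$ give $\|d_0\|^2/t\le K\alpha^8\Delta^2$. By~(\ref{eq:p1}), (\ref{eq:p2}), (\ref{eq:zeta}) and $\eta\le900\Delta$, we also have $\avg(r)\le K\alpha^8\Delta^2$ for large $N$. Summing~(\ref{eq:shadow}) yields $\avg(V)\le K\alpha^8\Delta^2$. Therefore
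\begin{align*}
\avg\big(\|(e,z)-o\|^2\big)\le K\alpha^8\Delta^2/\mu.
\end{align*}
By~(\ref{eq:phb}), $M(o)\ge W$ and $\|\nabla M(o)\|\le2\alpha^4$. Convexity of $M$ and~(\ref{eq:W}) now give
\begin{align*}
\avg(M(e,z))\ge W-\frac{K\alpha^8\Delta}{\sqrt\mu}\ge\frac{\alpha^7\Delta}{12\sqrt\mu}
\end{align*}
for small $\alpha$. Since $F\ge M$ and $F^*\le K$, any sufficiently large $N$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:quad}}
There is no $v$-block, and $G=\tilde G=\|e\|^2/2$ on $\R^N$. Let $R^2=1/(2-\gamma)$. Every coordinate starts at $R/\sqrt N$, and the coordinates of $\nu$ are independent and uniform on $\{\pm\sqrt{\gamma/N}\}$.

Condition on the batch sizes. By the law of large numbers, $\|\tilde e_j\|^2$ converges boundedly to a number $m_j$, where $m_0=R^2$ and $m_{j+1}=(1-\eta_j)^2m_j+\eta_j$. Equivalently,
\begin{align}\label{eq:m}
m_{j+1}-R^2=(1-\eta_j)^2(m_j-R^2)+R^2\eta_j(\eta_j-\gamma).
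\end{align}
Under (a), $m_j=R^2$ for all $j$, which gives~(\ref{eq:p1}). Under (b), $m_j\ge R^2$ for all $j$.

Fix $k$ with $t_k\ge1$, and let $n=\lfloor1/(4\eta)\rfloor$. Consider the $n$ complete batches before the batch containing $k$. With probability at least $1-K\eta$, they lie in the time interval $[t_k-1/2,t_k]$ and at least $n/4$ of them have size at least $b$. For SEBS this holds surely. For RSEBS, extend the independent update decisions to negative indices. Looking backward from $k$, the batch sizes are then independent geometric variables. Each has mean $b+1\le3b/2$, and is at least $b$ with probability at least $1/3$. The elapsed part of the current batch is also geometric, so Chebyshev's inequality gives the claim.

On this event, the product of the factors $(1-\eta_j)^2$ over these batches is at least $1/4$. Each batch of size at least $b$ has $R^2\eta_j(\eta_j-\gamma)\ge\eta^2/4$. By~(\ref{eq:m}), the current value of $m$ is at least $R^2+n\eta^2/64\ge R^2+\eta/300$, so $\sqrt m\ge R+\eta/900$. In all other cases, $(R+\Delta-\sqrt m)_+\le\Delta$. This proves~(\ref{eq:p2}). \qed

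\subsection{Proof of Lemma~\ref{lem:res}}
\paragraph{Step 1: a problem in three dimensions.}
Let $h=c_1\eta$, where $c_1$ is a small absolute constant. For $v\in\R$ and $e\in\R^2$, write $a=e/\sqrt h$ and define
\begin{align*}
G_0(v,e)=\frac h2v^2+\frac12\|e\|^2-\frac h8(\sin a_1\cos v+\sin a_2\sin v).
\end{align*}
In the variables $(\sqrt h\,v,e)$, the Hessian of the last term has norm at most $1/4$. Hence
\begin{align*}
\tfrac34\,\mathrm{diag}(h,1,1)\preceq\nabla^2G_0\preceq\tfrac54I.
\end{align*}
The noise of one instance adds $2\pi(1/b-J)$ to $v$, where $J$ is Bernoulli with mean $1/b$. It has mean zero and variance $\gamma\theta$, where now $\theta=4\pi^2(1-1/b)/\eta$. We start at $v=\sqrt{\theta/(2h)}$ and $e=0$. Put $s=\gamma$ for (a) and $s=\eta$ for SEBS. One update is
\begin{gather*}
a^+=(1-s)a+\frac s8(\cos a_1\cos v,\ \cos a_2\sin v),\\
v^+=(1-sh)v+sh\psi+\text{noise},\qquad |\psi|\le1.
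\end{gather*}
Thus $\|a\|\le1/8$ at all times. Also, $v$ stays within distance $1$ of the same recursion with $\psi=0$. The second moment of that recursion stays between $\theta/(2h)$ and $\theta/(h(2-sh))$. Since $h\theta\le4\pi^2c_1$, both strategies satisfy, at all times,
\begin{align}\label{eq:shell}
h\,\E(|v|+1)\le K\sqrt{c_1},\qquad |\E G_0-\theta/4|\le K,\qquad \E\|\nabla G_0\|^2\le K.
\end{align}

\paragraph{Step 2: SEBS sees an almost constant phase.}
The total noise of a batch is a multiple of $2\pi$. So one update changes $v$ by at most $\eta h(|v|+1)$ modulo $2\pi$. For $Z=a_1\cos v+a_2\sin v$ and small $c_1$, we get
\begin{align*}
\E Z^+\ge(1-\eta)\E Z+\frac\eta8\cos\frac18-\frac{\eta h}8\,\E(|v|+1)\ge(1-\eta)\E Z+0.12\,\eta.
\end{align*}
Therefore $\E\|a\|^2\ge(\E Z)^2\ge1/100$ whenever $t_k\ge3$.

\paragraph{Step 3: strategy (a) averages over the phase.}
Let $\iota=\sqrt{-1}$. Let $Y_k$ be the expectation of $(a_1\cos a_1-\iota a_2\cos a_2)\exp(\iota v)$ at step $k$, and let $m_k$ be that of $\|a\|^2$. Then $|Y_k|\le1$. The update and~(\ref{eq:shell}) give
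\begin{align*}
m_{k+1}\le(1-\gamma)m_k+\frac\gamma4\,\mathrm{Re}\,Y_k+K\gamma^2,\qquad |Y_{k+1}-\exp(2\pi\iota/b)Y_k|\le K\gamma.
\end{align*}
Since $|\exp(2\pi\iota/b)-1|\ge4/b$, the second inequality implies
\begin{align*}
\Big|Y_k-\frac{Y_{k+1}-Y_k}{\exp(2\pi\iota/b)-1}\Big|\le K\eta.
\end{align*}
The weights $\gamma(1-\gamma)^{n-1-k}$, for $k<n$, are monotone, are at most $\gamma$, and sum to at most $1$. Summation by parts gives
\begin{align*}
\Big|\sum_{k<n}\gamma(1-\gamma)^{n-1-k}Y_k\Big|\le K(\gamma b+\eta)\le K\eta.
\end{align*}
Hence $m_n\le K\eta\le1/400$ for all $n$.

\paragraph{Step 4: copies and truncation.}
Take $N$ copies with independent noise, and divide the initial point and the noise by $\sqrt N$. For a large absolute constant $K_1$, let
\begin{align*}
\tilde G(u)=\frac1N\sum_{m=1}^NG_0(\sqrt N\,u^{(m)})-\frac\theta4+K_1.
\end{align*}
The Hessian bounds are preserved, and the rescaled blocks $\sqrt N\,u^{(m)}$ are independent copies of the process above. At each time, $\tilde G$, $\|\nabla\tilde G\|^2$ and $\|e\|^2$ converge boundedly to their expectations. By~(\ref{eq:shell}), for large $K_1$ the limits satisfy
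\begin{align}\label{eq:lim}
\|\nabla\tilde G\|^2/4\le\tilde G\le K
\end{align}
under both strategies. Take $R=\Delta=\sqrt h/20$. Steps~2 and~3 then give~(\ref{eq:p2}) and the last condition in~(\ref{eq:p1}).

It remains to construct $G$. Let $G=\Psi_2$, where
\begin{align*}
\Psi(u)=\max\Big\{0,\ \sup_{u'}\Big[\tilde G(u')+\langle\nabla\tilde G(u'),u-u'\rangle+\tfrac14\|\nabla\tilde G(u')\|^2\Big]\Big\}.
\end{align*}
The envelope of each affine function in the supremum is a tangent plane of $\tilde G$. Hence $G\ge\max\{0,\tilde G\}$, and $G$ is coercive. Since $\tilde G$ is convex and $2$-smooth,
\begin{align*}
\tilde G(u')+\langle\nabla\tilde G(u'),u-u'\rangle\le\tilde G(u)-\tfrac14\|\nabla\tilde G(u)-\nabla\tilde G(u')\|^2.
\end{align*}
So at the point $u-\nabla\tilde G(u)/2$, the supremum is at most $\tilde G(u)-\|\nabla\tilde G(u)\|^2/4$. Using this point in the definition of the envelope gives $G\le\max\{\tilde G,\|\nabla\tilde G\|^2/4\}$. By~(\ref{eq:lim}), the first two conditions in~(\ref{eq:p1}) hold. \qed

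\subsection{Proof of Theorem~\ref{thm:lower}}
Multiplying the losses by a constant and dividing $\eta$ by the same constant preserves $\eps$, $\tau$, $\kappa$ and all ratios of losses. So we may take $L=4$. We first fix $\alpha$ as in Lemma~\ref{lem:amp}, then take $\eps_0$ small, and finally take $K_0$ large.

For (i), use the probe of Lemma~\ref{lem:quad} and set $\mu=\max\{4/\kappa,1/(\alpha^2t)\}$. Then $1/\mu\ge\alpha^2H/4$. Since $\eps\sqrt H\ge K_0$, both $t$ and $1/\mu$ are large, so Lemma~\ref{lem:amp} applies. The resulting problem has condition number at most $\kappa$, and $\Delta/\sqrt\mu\ge c\,\eps\sqrt H$.

For (ii), use the probe of Lemma~\ref{lem:res} and set $\mu=1/(\alpha^2t)$. Lemma~\ref{lem:amp} applies again, and $\Delta/\sqrt\mu\ge c\sqrt{\eps\tau}$.

In both cases, a large $K_0$ ensures that $\bar\ell^{\,b}\ge\alpha^7\Delta/(24\sqrt\mu)$, while $\max_k\ell^a_k\le K$. \qed

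\end{document}
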